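# HOW HARD IS IT TO TELL WHETHER THE DYNAMIC PROGRAMMING ALGORITHM CONVERGES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas gave a necessary and sufficient condition for the dynamic programming algorithm to converge under nonnegative costs. We show that the logical form of this condition cannot be simplified. We consider one-parameter families of deterministic problems with unconstrained controls, polynomial data with rational coefficients, and nonnegative cost. The sets of parameters for which the algorithm, started at zero, converges to the optimal value at every state are exactly the $\Pi^1_2$ sets. All of them arise from bilinear systems with a positive semidefinite quadratic state cost and no control penalty. For linear systems with polynomial cost one obtains exactly the $\Pi^1_1$ sets. We also construct a bilinear-quadratic problem that has an optimal stationary policy but no Borel $\varepsilon$-optimal policy. In another, with one input and one output, the algorithm does not reach the optimal value at any countable ordinal.

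**1. Introduction.** An infinite horizon control problem is commonly approached through its finite horizon truncations. Consider minimizing

$$\sum_{k=0}^\infty g(x_k,u_k)\quad\text{subject to}\quad x_{k+1}=f(x_k,u_k),\qquad x_k\in R^n,\ u_k\in R^m, \tag{1}$$

where $g\ge0$. The dynamic programming (D.P.) algorithm generates

$$J_0=0,\qquad J_{k+1}=T(J_k),\qquad T(J)(x)=\inf_u\{g(x,u)+J[f(x,u)]\}. \tag{2}$$

The functions $J_k$ increase to a limit $J_\infty$, and one would like this limit to be the optimal value function $J^*$. A very small departure from the linear-quadratic problem can prevent this.

*Example.* Let the state be $(\varphi,b,t,y)\in R^4$, let $u$ be scalar, and let

$$\varphi^+=0,\qquad b^+=b+u\varphi,\qquad t^+=t,\qquad y^+=t-ub,\qquad g=b^2+y^2,$$

where $+$ marks the next state. From $(1,0,1,0)$, the first control fixes $b$ permanently. If $b=0$, then $y=1$ at all later times. If $b\ne0$, then $y$ can be kept at zero from time 2 on, but $b^2$ is paid at every stage. Hence $J_\infty=1$ and $J^*=\infty$ at this state.

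Strauch [14] proved that $J_\infty=J^*$ when the control sets are finite. Bertsekas [3, Prop. 11] characterized this equality for a general class of monotone mappings by an interchange of projection and intersection. From it he derived a compactness condition [3, Prop. 12], which also yields an optimal stationary policy. Other sufficient conditions are due to Schäl [13], Whittle [16], and Feinberg, Kasyanov and Zadoianchuk [6]; see also Yu [17]. Maitra and Sudderth [10] showed that in Borel models the algorithm reaches $J^*$ if it is continued to the first uncountable ordinal.

Written out, the condition of [3, Prop. 11] asks that *for every* state *there exist* a control satisfying countably many inequalities. One might hope to replace it by a more usable exact test, such as the existence of a Lyapunov-type function. We show that neither of its two quantifiers over the reals can be removed, and that their order cannot be reversed (Proposition 4 and Corollary 4.1). This holds already for bilinear systems with quadratic cost. For linear systems with polynomial cost, one quantifier can be removed and the other cannot (Propositions 2 and 3).

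Earlier lower bounds concern different questions. Undecidability results in control are surveyed in [5], and the complexity of finite horizon value iteration is determined in [2]. Completeness in the analytical hierarchy is familiar for infinite computations, from Harel [8] and, at the level $\Pi^1_2$, from Finkel [7]. Non-Borel value functions and the absence of Borel policies are classical when arbitrary Borel sets may be written into the data [4], [14]. Here they are produced by finitely many rational matrices. We know of no earlier determination of the complexity of the equality $J_\infty=J^*$ for polynomial problems.

The proofs use Minsky's counter machines [11] and a construction of Hurewicz [9, §27]. Two difficulties are specific to our setting. First, an existential quantifier over $R^m$ applied to a closed condition gives only an $F_\sigma$ set. We overcome this by repeating the division in the example along an irrational rotation. Second, convergence must be established at *all* states, including those that encode no computation.

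**2. Notation and assumptions.** We use the following conventions and known facts.

1. The *convergence* of the algorithm means that $J_\infty(x)=J^*(x)$ for all $x$. A policy is a sequence of functions from states to controls. It is *$\varepsilon$-optimal* if its cost is at most $J^*+\varepsilon$ at every state, and *optimal* if this holds with $\varepsilon=0$. In problem (1), $J^*(x)$ and $J_N(x)$ are the infima over control sequences of the total and $N$-stage costs.

2. By [3, Props. 5, 7, 10], we have $J_\infty\le T(J_\infty)\le T(J^*)=J^*$. The algorithm converges if and only if $T(J_\infty)=J_\infty$. A stationary policy is optimal if and only if it attains the infimum in $T(J^*)$ at each state.

3. A set is *effectively closed* if its complement is the union of a computably enumerable family of basic open sets. These are rational balls in $R^d$, cylinders in sequence spaces, and their products. The section of a set $K$ at $x$ is written $K_x$.

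4. A set $E\subset R^d$ is $\Sigma^1_1$ if it is the projection of an effectively closed subset of $R^d\times\mathbb N^{\mathbb N}$. Complements of $\Sigma^1_1$ sets are $\Pi^1_1$. A set $P\subset R$ is $\Pi^1_2$ if, for some $\Sigma^1_1$ set $E\subset R^2$,
$$\theta\in P\iff(\theta,a)\in E\ \text{ for every }a\in R. \tag{3}$$
We use the standard closure properties of these classes [12]. There are non-Borel $\Sigma^1_1$ sets, and there are $\Pi^1_2$ sets that are not projections of coanalytic sets.

5. Code $(n_0,n_1,\dots)\in\mathbb N^{\mathbb N}$ by the binary sequence $0^{n_0}10^{n_1}1\cdots$, and code cylinders in the same way. This gives, for every $\Sigma^1_1$ set $E$, an effectively closed $F\subset R^d\times\{0,1\}^{\mathbb N}$ such that
$$x\in E\iff F_x\text{ contains a sequence with infinitely many ones.} \tag{4}$$

**3. Problem formulation.** We let $f$ and $g$ depend on a real parameter $\theta$. Let $\Theta$ be the set of parameters for which the algorithm converges. Let $\Theta_s$ be the set for which an optimal stationary policy exists. We consider three classes of families.

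*Assumption P (Polynomial data).* The functions $f$ and $g$ are polynomials in $(\theta,x,u)$ with rational coefficients, and $g\ge0$.

*Assumption L (Linear system).* Assumption P holds and $f(x,u)=Ax+Bu$.

*Assumption B (Bilinear system, quadratic cost).* Assumption P holds and

$$f(x,u)=\Big(A+\sum_{i=1}^m u^iB_i\Big)x,\qquad g(x,u)=|Cx|^2.$$

Under P, adding $\varepsilon|u|^2$ to $g$, for any $\varepsilon>0$, gives $\Theta=\Theta_s=R$ by [3, Prop. 12]. Without that term we have the following upper bound.

PROPOSITION 1. *Under P, the sets $\Theta$ and $\Theta_s$ are $\Pi^1_2$.*

*Proof.* By item 2 of §2, $\theta\in\Theta$ if and only if, for every $x$ and all rationals $s<s'$,

$$\big[\forall k:\ J_k(x)\le s\big]\ \Rightarrow\ \exists u\ \forall k:\ g(x,u)+J_k[f(x,u)]\le s'. \tag{5}$$

By Tarski's quantifier elimination [15], each inequality in (5) is a Boolean combination of polynomial inequalities that can be computed from $k,s,s'$. Thus $\Theta$ is $\Pi^1_2$.

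The first control of an optimal sequence attains the infimum in $T(J^*)$. Hence $\theta\in\Theta_s$ if and only if an optimal sequence exists from every state. Equivalently, for every $x$ and real $s$, if there are sequences of cost at most $s+1/j$ for all $j$, then there is one of cost at most $s$. Both the premise and the conclusion are $\Sigma^1_1$, so $\Theta_s$ is $\Pi^1_2$. Q.E.D.

Relation (5) is the condition of [3, Prop. 11(a)] written with quantifiers.

Call a state $x$ *regular* if some control sequence from $x$ has cost $J_\infty(x)$. If all states are regular, then $\theta\in\Theta\cap\Theta_s$. A state is regular if $J_\infty(x)=\infty$, or if one sequence minimizes the cost of every stage simultaneously. We also need a form of the compactness argument of [3].

LEMMA 1. *Let P hold. Suppose there are sequences $u^N$, $N=1,2,\dots$, whose $N$-stage costs from $x$ are at most $J_N(x)+1/N$, and that $\{u_k^N\}_N$ is bounded for each $k$. Then $x$ is regular.*

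*Proof.* Take a subsequence along which every $u_k^N$ converges. By continuity, each partial sum of the cost of the limiting sequence is at most $J_\infty(x)$. Q.E.D.

**4. Results under Assumption L.** For a linear system, the control in (5) may be restricted to a countable set.

PROPOSITION 2. *Let $f(x,u)=Ax+Bu$, and let $g\ge0$ be real-valued and continuous. The algorithm converges if and only if*

$$J_\infty(x)=\inf_{u\in\mathbb Q^m}\{g(x,u)+J_\infty(Ax+Bu)\}\qquad\forall x. \tag{6}$$

*In particular, under L the set $\Theta$ is $\Pi^1_1$.*

*Proof.* Relation (6) gives $T(J_\infty)\le J_\infty$, and hence convergence.

For the converse, let $V$ be the range of $[B,AB,\dots,A^{n-1}B]$. If $h\in V$, then $A^nh\in V$. Given a control sequence from $x$, we can therefore correct its first $n$ terms, linearly in $h$, so that the trajectory from $x+h$ joins the original one at time $n$. Continuity of $g$ then gives

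$$\limsup_{h\to0,\ h\in V}J^*(x+h)\le J^*(x).$$

Thus $g(x,u)+J^*(Ax+Bu)$ is upper semicontinuous in $u$, and its infimum can be taken over $\mathbb Q^m$. If $J_\infty=J^*$, this is (6).

Finally, under L the equation in (6) is an arithmetical condition on $(\theta,x)$, by quantifier elimination. Q.E.D.

*Simulation of counter programs.* The following device is used in all our lower bounds.

A *program* consists of an initial vector $N_1\in\mathbb N^\ell$ and finitely many *rules*. Rule $j$ has a vector $\Delta_j\in\mathbb Z^\ell$ and a set $Z_j$ of coordinates. It *applies* at $N\in\mathbb N^\ell$ if the coordinates of $N$ in $Z_j$ vanish and $N+\Delta_j\ge0$. A *run* is an infinite sequence of applicable rules $j_k$, with $N_{k+1}=N_k+\Delta_{j_k}$.

Counter machines, deterministic or not, are programs in this sense. One assigns an extra counter to each instruction, equal to 1 when that instruction is current, and avoids instructions that jump to themselves.

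Fix integer linear maps $q,\sigma:R^\ell\to R$ and $p:R^\ell\to R^3$. When rule 0 is applied at $N$, the run *reports* the triple $(q(N),p(N),\sigma(N))$. We require that reported triples have $q\ge1$ and $\sigma\ge0$. We also require that a run which reports a triple report all its positive integer multiples.

A run, or an initial part of one, *admits* $\zeta\in R^3$ if

$$|q\zeta-p|\ge\sigma\quad\text{for every triple it reports.}$$

Each report thus excludes one bounded open ball. Counter machines can enumerate any computably enumerable set [11]. So for every effectively closed $K\subset R^3$ there is a program with exactly one run, which admits exactly the points of $K$. We call it *a program for $K$*.

We describe one step by a real vector $r=(c,e,z,d,\rho,s)$. Here $c\in R^\ell$ holds the counters, $e$ has one component for each rule, $z,d\in R^3$, $\rho\in R$, and $s=(s_0,\dots,s_{\ell+1})$ consists of slack variables. Given $\zeta\in R^3$ and $\nu\in R$, consider the equations

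$$e_je_j-e_j=0,\qquad \textstyle\sum_je_j-1=0, \tag{7}$$

$$e_jc_i=0\ \ (i\in Z_j),\qquad c_i+\textstyle\sum_je_j\Delta_{ji}-s_is_i=0\ \ (1\le i\le\ell), \tag{8}$$

$$z-\zeta=0,\quad d-q(c)z+p(c)=0,\quad \rho-e_0\sigma(c)=0,\quad d\cdot d-\rho\rho-s_0s_0=0, \tag{9}$$

$$r\cdot r-\nu=0. \tag{10}$$

Let $\bar r$ and $\hat r$ be two more vectors of the same shape, and let $\omega$ be a scalar. The vector $\bar r$ will be a copy of $r$, and $\hat r$ will describe the next step. Define the *residual* $\Psi(\bar r,\hat r;r,\zeta,\nu,\omega)$ to be the vector consisting of:

- the difference $\omega\bar r-r$;
- the left sides of (7)–(10), where in each product of two variables the first factor is taken from $\bar r$, and the constant 1 is replaced by $\omega$;
- the difference $\omega\hat c-c-\sum_je_j\Delta_j$.

Then $\Psi$ is affine in $(\bar r,\hat r)$ and linear in $(r,\zeta,\nu,\omega)$. For sequences indexed by $k\ge1$, write

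$$\Psi_k=\Psi(\bar r_k,r_{k+1};r_k,\zeta_k,\nu_k,1),$$

and let $c(k)$ be the counter part of $r_k$.

LEMMA 2. *Each program has a constant $\delta\in(0,1/4]$ for which the following hold.*

(a) *Suppose the first $M\le\infty$ steps of a run admit $\zeta$. Then there are $\nu_1$ and $r_k=\bar r_k$ with $c(1)=N_1$ and $\Psi_k=0$ for all $k\le M$, where $\zeta_k=\zeta$ and $\nu_k=2^{k-1}\nu_1$.*

(b) *Suppose $|c(1)-N_1|\le\delta$, $|\Psi_k|\le\delta2^{-k}$ for all $k$, and $\zeta_k=\zeta+O(2^{-k})$. Then some run admits $\zeta$.*

(c) *When $\omega=1$, bounds on $|\Psi|$ and $\nu$ imply bounds on $|r|$ and $|\bar r|$.*

*Proof.* (a) At step $k$, take $c=N_k$ and let $e$ be the indicator of the rule used. Equations (8) and (9) then have a real solution, since the rule applies and $\zeta$ is admitted. All these components are $O(k)$. For $\nu_1$ large enough, the spare slack $s_{\ell+1}$ can be chosen to satisfy (10) at every step.

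(b) Put $\varepsilon_k=\delta2^{-k}$. At step $k$ we have $|\bar r-r|\le\varepsilon_k$, so each slack product satisfies $\bar s_is_i\ge-\varepsilon_k^2$.

We also have $|e_j(\bar e_j-1)|\le\varepsilon_k$. Considering $|e_j|\le1/2$ and $|e_j|>1/2$ separately, we find that $e_j$ and $\bar e_j$ are either both within $5\varepsilon_k$ of 0 or both within $5\varepsilon_k$ of 1. If $\delta$ is small, the second equation of (7) shows that exactly one index $j_k$ is of the latter kind.

We claim that the rules $j_k$ form a run, and that

$$|c(k)-N_k|\le\delta+L\sum_{i<k}\varepsilon_i\le\tfrac14,$$

where $L$ depends only on the program and $\delta$ is small enough. Suppose this estimate holds at step $k$. The residuals of (8) show that the coordinates of $N_k$ in $Z_{j_k}$ have absolute value less than 1. They also show that all coordinates of $N_k+\Delta_{j_k}$ exceed $-1$. These numbers are integers, so rule $j_k$ applies. The last part of $\Psi_k$ gives

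$$|c(k+1)-c(k)-\Delta_{j_k}|\le L\varepsilon_k,$$

which completes the induction.

Suppose step $k$ reports $(q,p,\sigma)$. These quantities are $O(k)$. Moreover $z=\zeta+O(2^{-k})$, $\bar e_0=1+O(2^{-k})$, and $c,\bar c=N_k+O(1)$. The residuals of (9) give, in turn,

$$d=q\zeta-p+O(1),\qquad \rho=\sigma+O(1),\qquad |d|^2\ge\rho^2-O(1).$$

Hence $|q\zeta-p|\ge\sigma-L'$, with $L'$ independent of $k$. Applying this to arbitrarily large multiples of the triple yields $|q\zeta-p|\ge\sigma$.

(c) We have $|\bar r-r|\le|\Psi|$, and the residual of (10) gives $|r|^2\le\nu+|\Psi|+|\Psi||r|$. Q.E.D.

*Characterization of the convergence sets.*

PROPOSITION 3. *A set $P\subset R$ equals $\Theta$ for some family satisfying L if and only if $P$ is $\Pi^1_1$.*

*Proof.* Necessity is Proposition 2. Let $P$ be $\Pi^1_1$. Apply (4) to its complement, identifying $\{0,1\}^{\mathbb N}$ with the Cantor set. Then $\theta\in P$ if and only if, for every real $a$, either $(\theta,a)\notin F$ or $a$ represents an eventually zero sequence.

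The pairs with this property form the union of a computable sequence of effectively closed sets $K^j$, namely closed rational balls and horizontal lines. The set $K=\bigcup_jK^j\times\{j\}$ is effectively closed in $R^3$, and

$$\theta\in P\iff K_{\theta,a}\ne\emptyset\ \text{ for every }a.$$

Take a program for $K$. Use the state $(\omega,\varphi,a,b,\nu,r)$, the control $(\bar r,\hat r,v_1,v_2,v_3)$, and the linear system

$$\omega^+=2\omega,\quad\varphi^+=0,\quad a^+=a,\quad b^+=v_1,\quad\nu^+=v_2,\quad r^+=\hat r.$$

With $\Psi=\Psi(\bar r,\hat r;r,(\theta,a,b),\nu,1)$ and $v_3$ a vector of the appropriate dimension, let

$$g=\omega^2\Big(\big|(\Psi,\ v_1-b,\ v_2-2\nu)-\varphi v_3\big|^2+\varphi^2|\hat c-N_1|^2\Big).$$

Let $\theta\in P$. We check that every state is regular. If $\omega=0$, all costs vanish, so assume $\omega\ne0$.

If $\varphi=0$, we may take $v_3=0$. For each $k$, a bound on the cost over a sufficiently long horizon bounds $b_k$ and $\nu_k$, and then $r_k$ and $\bar r_k$ by Lemma 2(c). So either $J_\infty=\infty$ or Lemma 1 applies.

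If $\varphi\ne0$, choose $v_1\in K_{\theta,a}$, and choose $v_2$ and $\hat r$ so as to start the sequence of Lemma 2(a). The first stage cost is cancelled by $v_3$, and all later costs can be kept at zero. Hence $\theta\in\Theta$.

Now let $\theta\notin P$. Choose $a$ with $K_{\theta,a}=\emptyset$, and start with $\omega=\varphi=1$. Finitely many reports exclude only a bounded set of values of $b$. Thus every finite horizon can be covered at zero cost, and $J_\infty=0$.

Suppose some sequence has total cost below $\delta^2$. Then $|c(1)-N_1|\le\delta$, and both $|\Psi_k|$ and $|b_{k+1}-b_k|$ are at most $\delta2^{-k}$ for $k\ge1$. By Lemma 2(b), $\lim b_k\in K_{\theta,a}$, which is impossible. Hence $J^*\ge\delta^2$ at this state, and $\theta\notin\Theta$. Q.E.D.

**5. Results under Assumption B.** Proposition 2 rests on the possibility of undoing a small change of control. In a bilinear system, a choice can be made irrevocable. We use this to penalize every point of a countable dense set while leaving all other points free.

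Let $\lambda=(3+4i)/5=e^{i\psi}$. This number is not an algebraic integer, so it is not a root of unity. The numbers

$$\gamma_k=\cot k\psi,\qquad k\ge1,$$

therefore form a computable sequence of distinct rationals whose range $\Gamma$ is dense in $R$. For real $b$,

$$\operatorname{Re}[\lambda^k(1+ib)]=0\iff b=\gamma_k. \tag{11}$$

The next lemma is an effective form of Hurewicz's construction.

LEMMA 3. *For every $\Sigma^1_1$ set $E\subset R^2$ there is an effectively closed $K\subset R^3$ with the following properties. If $(\theta,a)\in E$, then $K_{\theta,a}$ is uncountable. Otherwise $K_{\theta,a}$ is an infinite subset of $\Gamma$.*

*Proof.* Represent $E$ as a projection, as in item 4 of §2. Interleave the witness with an unconstrained sequence, so that every point of $E$ has uncountably many witnesses. Form the set $F$ of (4), and add to each section all sequences with at most one 1. The enlarged set is effectively closed and still satisfies (4).

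For each binary word $s$, choose computably a nondegenerate closed interval $I_s$ with rational endpoints and left endpoint in $\Gamma$. Let $I_{s0}$ and $I_{s1}$ be disjoint subintervals of $I_s$, each at most half as long, and let $I_{s0}$ have the same left endpoint as $I_s$. These intervals define a computable embedding $\chi:\{0,1\}^{\mathbb N}\to R$ that sends every eventually zero sequence into $\Gamma$. Put

$$K=\{(\theta,a,\chi(\beta)):(\theta,a,\beta)\in F\}.$$

This set is effectively closed, by effective compactness of $\{0,1\}^{\mathbb N}$, and its sections are as required. Q.E.D.

*Convergence of the algorithm and existence of optimal stationary policies.* We can now prove the main result.

PROPOSITION 4. *For every $\Pi^1_2$ set $P\subset R$ there is a family satisfying B for which*

$$\Theta=\Theta_s=P.$$

*The parameter enters only one entry of $A$, and does so linearly. Consequently, under either P or B, the sets that occur as $\Theta$ are exactly the $\Pi^1_2$ sets, and the same is true of $\Theta_s$.*

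*Proof.* Take $E$ from (3), $K$ from Lemma 3, and a program for $K$. The state is

$$x=(\omega,\varphi,a,b,\nu,t,w,r,y),$$

where $t=(t',t'')\in R^2$ and $w\in\mathbb C=R^2$. The control is $(\bar r,\hat r,v_1,\dots,v_5)$, where $v_3$ and $v_4$ are vectors and $v_1,v_2,v_5$ are scalars. With $\Psi=\Psi(\bar r,\hat r;r,(\theta\omega,a,b),\nu,\omega)$, define

$$\begin{gathered}
\omega^+=\omega,\qquad \varphi^+=0,\qquad a^+=a,\qquad r^+=\omega\hat r,\\
b^+=b+\varphi v_1,\qquad w^+=\lambda(w+i\varphi v_1),\\
\nu^+=2\nu+\varphi v_2,\qquad t^+=(t',t''/4)+\varphi v_3,\\
y^+=\big(\Psi-\varphi v_4,\ \ \varphi(\hat c-N_1),\ \ \omega v_3,\ \ t'+t''-v_5\operatorname{Re}w\big).
\end{gathered} \tag{12}$$

Set $f=2x^+$ and $g=|y|^2$. The map (12) is linear in the state and affine in the control, so B holds. By homogeneity, the cost of a control sequence is

$$\sum_{k\ge0}4^k|y_k|^2,$$

evaluated along the trajectory of (12). We work with that trajectory.

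Call the last entry of $y^+$ the *test*. The control $v_5$ affects nothing else, and it can cancel the test whenever $\operatorname{Re}w\ne0$.

Suppose $\theta\in P$. We show that every state is regular. By scaling, we may assume that $\omega$ is 0 or 1.

*Case 1: $\omega=1$, $\varphi\ne0$.* For $k\ge1$,

$$\operatorname{Re}w_k=\operatorname{Re}(\lambda^kw)-\varphi v_1\sin k\psi,$$

where $v_1$ is chosen at time 0. For each $k$ this vanishes at exactly one value of $v_1$. Since $K_{\theta,a}$ is uncountable, we can choose $v_1$ so that $b+\varphi v_1\in K_{\theta,a}$ and $\operatorname{Re}w_k\ne0$ for all $k\ge1$.

Take $v_3=0$ throughout. Use $v_2$ and $\hat r$ to start the sequence of Lemma 2(a), and use $v_4$ to cancel the initial residual. Follow that sequence and minimize each test. Then every entry of $y_1,y_2,\dots$ vanishes, except possibly the first test, which is as small as it can be. Every stage cost is therefore minimal.

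*Case 2: $\omega=1$, $\varphi=0$.* The variables $a,b,\nu,t,w$ evolve independently of the controls. For any horizon it is optimal to take $v_1,\dots,v_4$ equal to zero and to minimize each test by $v_5$. These choices can be made independently of the horizon. If $J_\infty(x)<\infty$, Lemma 2(c) bounds the remaining controls $\bar r_k$ and $\hat r_k=r_{k+1}$ along nearly optimal finite horizon sequences. Lemma 1 then applies.

*Case 3: $\omega=0$, $\varphi\ne0$.* For every control sequence, $r_k=0$ when $k\ge1$. The only possibly nonzero entries of the residual at those times are $-a$, $-b_k$ and $-\nu_k$. Use $v_1,v_2,v_3$ at time 0 to set $b,\nu,t$ to zero. Use $\hat c,v_4,v_5$ to minimize $|y_1|$, and take zero controls afterwards. Then $|y_k|^2=a^2$ for $k\ge2$, so every stage cost is minimal.

*Case 4: $\omega=\varphi=0$.* The controls affect only $y$. Each $y_{k+1}$ is an affine function of the control at time $k$ alone. A least squares choice minimizes every stage cost.

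Thus $\theta\in\Theta\cap\Theta_s$.

For the converse, let $x'(a)$ be the state with the given $a$, with $\omega=\varphi=w=1$ and $t=(1,0)$, and with all other components zero. Define $x''(a)$ in the same way with $t=(0,1)$. From either state, the initial $v_1$ is the permanent value of $b$, and $w_k=\lambda^k(1+ib)$ for $k\ge1$.

Given a horizon $N$, choose $b$ different from $\gamma_1,\dots,\gamma_N$ and so large that the first $N$ steps of the run admit $(\theta,a,b)$. Lemma 2(a) and (11) give zero $N$-stage cost. Hence

$$J_\infty[x'(a)]=0\qquad\text{for all }\theta,a. \tag{13}$$

We next show that, for all $\theta$ and $a$,

$$\text{a sequence from }x'(a)\text{ of cost below }\delta^2\text{ has initial }v_1\in K_{\theta,a}\setminus\Gamma. \tag{14}$$

Such a sequence satisfies $|y_k|\le\delta2^{-k}$. Lemma 2(b) therefore gives $b\in K_{\theta,a}$. The initial $v_3$ has norm at most $\delta/2$, so $t_k'+t_k''\ge1-\delta$ for all $k$. If $b=\gamma_k$, then (11) gives $|y_{k+1}|\ge1-\delta>\delta$, a contradiction. This proves (14).

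Now let $\theta\notin P$, and choose $a$ with $(\theta,a)\notin E$. Since $K_{\theta,a}\subset\Gamma$, relations (13) and (14) give

$$J_\infty[x'(a)]=0<\delta^2\le J^*[x'(a)].$$

So $\theta\notin\Theta$.

From $x''(a)$, choose $b=\gamma_k\in K_{\theta,a}$ and follow Lemma 2(a). Only the test at time $k$ is paid, at cost $4^{k+1}16^{-k}$. Infinitely many $k$ are available, so $J^*[x''(a)]=0$. A sequence of cost zero would have $v_3=0$ and, by Lemma 2(b), $b\in K_{\theta,a}\subset\Gamma$. It would then pay a nonzero test. Hence there is no optimal sequence from $x''(a)$, and $\theta\notin\Theta_s$.

The last assertion follows by combining this construction with Proposition 1. Q.E.D.

COROLLARY 4.1. (a) *There are fixed dimensions $n,m$ in which convergence of the algorithm is a $\Pi^1_2$-complete property of the rational matrices $A,B_1,\dots,B_m,C$. The same holds for existence of an optimal stationary policy.*

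(b) *There is a family satisfying B for which no Polish spaces $Y,Z$ and Borel set $D\subset R\times Y\times Z$ satisfy*

$$\theta\in\Theta\iff\exists y\in Y\ \forall z\in Z:\ (\theta,y,z)\in D.$$

*Proof.* For (a), apply Proposition 4 to a $\Pi^1_2$-complete set of integers. Membership in $\Pi^1_2$ follows because the proof of Proposition 1 is uniform in the data. For (b), choose $P$ to be a $\Pi^1_2$ set that is not a projection of a coanalytic set. Q.E.D.

Part (b) covers any test that asks for countably many continuous functions satisfying prescribed Borel inequalities at all states and controls. If such a test is sufficient for convergence, it misses some convergent bilinear-quadratic problem.

*Measurability of nearly optimal policies.* Even when both conclusions of [3, Prop. 12] hold, Borel policies may be inadequate.

PROPOSITION 5. *There is a bilinear-quadratic problem with rational matrices in which the algorithm converges and an optimal stationary policy exists, but no Borel policy is $\varepsilon$-optimal for any $\varepsilon>0$.*

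*Proof.* We recall a standard example; see [12, §4D]. The set of pairs $(a,\alpha)\in R\times\mathbb N^{\mathbb N}$ such that $\alpha$ is not hyperarithmetical in $a$ is $\Sigma^1_1$ and has nonempty sections. It contains no Borel graph. Indeed, a Borel function is hyperarithmetical in some real $a_0$, and so is its value at $a_0$.

Adjoining the existential witness to $\alpha$ gives an effectively closed $G\subset R\times\mathbb N^{\mathbb N}$ that has nonempty sections and contains no Borel graph. Use $R\times G$ to represent $E=R^2$ in Lemma 3. By that construction, each $b\in K_{\theta,a}\setminus\Gamma$ decodes, through a Borel map, to an element of $G_a$.

Consider problem (12) with $\theta=0$. Every state is regular, and $J^*[x'(a)]=0$ by (13). Suppose a Borel policy is $\varepsilon$-optimal, and choose $M$ with $M^2\delta^2>\varepsilon$. The controls it generates from $Mx'(a)$ cost less than $\delta^2$ when applied from $x'(a)$. By (14), its initial $v_1$ is a Borel function of $a$ with values in $K_{0,a}\setminus\Gamma$. Decoding gives a Borel graph in $G$, a contradiction. Q.E.D.

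*Transfinite continuation of the algorithm.* Extend (2) to ordinals by setting $J_{\xi+1}=T(J_\xi)$ and taking suprema at limit ordinals. We show that two matrices and an output vector suffice to exhaust the bound of Maitra and Sudderth. The proof uses the familiar replacement of a fairness requirement by an unbounded timer [1], [8].

PROPOSITION 6. *There are rational square matrices $A,B$ and a rational row vector $C$ such that, for the problem*

$$x_{k+1}=(A+u_kB)x_k,\qquad u_k\in R,\qquad g=(Cx)^2,$$

*the function $J^*$ is not Borel, and $J_\xi\ne J^*$ for every countable ordinal $\xi$.*

*Proof.* We first allow several inputs and outputs. Take a non-Borel $\Sigma^1_1$ set $E\subset R$, and let $F$ represent $\{0\}\times E\times\{0\}$ as in (4). Enumerate the complement of $F$ by pairs consisting of a triple $(q,p,\sigma)$ and a binary word. Include all positive multiples of each triple with the same word.

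Consider a program that works in rounds. In round $j$ it chooses a bit $\beta_j$, and rule 1 is used exactly when a bit 1 is chosen. It then examines the first $j$ pairs and reports each triple whose word is a prefix of $\beta_1\cdots\beta_j$. Its runs correspond to binary sequences $\beta$. The run for $\beta$ admits $\zeta$ exactly when $(\zeta,\beta)\in F$.

Modify the residual as follows. Omit (10), which was not used in Lemma 2(b). Add components $\tau,h,s'$ to $r$, and add the entries

$$h-\bar e_1h,\qquad \tau-\bar s's',\qquad \omega\hat\tau-\tau+\omega-h. \tag{15}$$

In (12), omit $b,\nu,t,w$ and the last two blocks of $y^+$, and use $\zeta=(0,a,0)$. Let $x(a)$ have the given $a$, with $\omega=\varphi=1$ and all other components zero.

A sequence from $x(a)$ of cost below $\delta^2$ yields a run admitting $\zeta$, by Lemma 2(b). At a step $k$ that does not use rule 1, the proof of that lemma gives $|\bar e_1|\le5\delta2^{-k}$, so $h=O(2^{-k})$. If rule 1 were used only finitely often, the third entry of (15) would force $\tau\to-\infty$. The second entry bounds $\tau$ from below, so this is impossible. Hence

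$$J^*[x(a)]\ge\delta^2\qquad\text{for }a\notin E. \tag{16}$$

For each $a$, form the countable tree of finite sequences $(j_i,\tau_i,h_i)_{i\le k}$, with $\tau_i,h_i\in\mathbb N$, such that:

- the rules $j_1,\dots,j_k$ begin a run, and this initial part admits $(0,a,0)$;
- $\tau_{i+1}=\tau_i-1+h_i$ for $i<k$;
- $h_i=0$ unless $j_i=1$.

As in Lemma 2(a), each node determines a state with $y=0$. The root determines $x(a)$, and the state of a child is reached from that of its parent by one control. If $a\in E$, take a run that admits $\zeta$ and uses rule 1 infinitely often. Choosing $\tau_1$ and the increments large enough gives an infinite branch, so $J^*[x(a)]=0$. Together with (16), this shows that $J^*$ is not Borel.

Let $D_0(a)$ be the whole tree. Let $D_{\xi+1}(a)$ consist of the nodes with a child in $D_\xi(a)$, and take intersections at limit ordinals. By induction, $J_\xi$ vanishes at the states of the nodes in $D_\xi(a)$. For countable $\xi$, induction also shows that the set of $a$ for which a given node lies in $D_\xi(a)$ is Borel.

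For the root, this Borel set contains $E$, so it contains some $a\notin E$. At that value, $J_\xi[x(a)]=0<J^*[x(a)]$.

It remains to reduce to one input and one output. Padding with zeros, assume that there are $m\ge2$ inputs and that $C$ has rows $C_1,\dots,C_m$. Use the state $(X_j,Y_j)_{j=1}^m$, the output $\sum_jC_jX_j$, and the single-input system

$$X_{j+1}^+=X_j,\qquad Y_{j+1}^+=Y_j+uB_jX_j\qquad(j<m),$$

$$X_1^+=AX_m+Y_m+uB_mX_m,\qquad Y_1^+=0.$$

Let $\iota(x)$ have $X_1=x$ and all other blocks zero. From $\iota(x)$, $m$ steps reproduce one step of the original system at total cost $|Cx|^2$. Marking the objects of the new problem by a tilde, we obtain

$$\tilde T^m(J)\circ\iota=T(J\circ\iota),\qquad \tilde J^*\circ\iota=J^*.$$

By induction, $\tilde J_\xi\circ\iota=J_\xi$ at every limit ordinal. Since the iterates increase, both conclusions carry over. Q.E.D.

The dimensions in these constructions depend on the counter program, and we have not tried to make them small. Proposition 4 uses several inputs and a state cost that is only semidefinite. We do not know whether it remains true with a single input, or with $g=|x|^2$.
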